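\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\FF}{\mathcal F}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cT}{\mathcal T}
\newcommand{\I}{\mathrm I}
\newcommand{\ii}{\mathrm i}
\newcommand{\He}{\mathrm{He}}

\title{Efficient Conditional Quantile Estimation for Realized GARCH Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how precisely the conditional quantile parameter of a realized GARCH model can be estimated from $n$ days with $m$ intraday returns each. Kim, Oh and Wang proved that a two-step estimator is asymptotically normal when $n/m\to0$. Under the same sampling condition, and without their exponential tail condition, we construct an asymptotically normal estimator and prove a matching local asymptotic minimax bound. We treat both unrestricted drift and martingale log prices. The limiting covariance never exceeds that of the earlier estimator, and the two differ whenever integrated volatility and the squared overnight return have a joint conditional density. For martingale log prices with independent standardized days, the factor $\tau(1-\tau)$ of quantile theory is replaced by the least mean square error of hedging a digital payoff within the day. In the family of designs simulated by Kim, Oh and Wang, the variance falls in every direction, and the gain is unbounded over the family.
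\end{abstract}

\noindent\textbf{Keywords:} High-frequency data, local asymptotic minimax bound, quadratic hedging, semiparametric efficiency, value at risk

\section{Introduction}

Value at risk is a conditional quantile of the daily return, and it is hard to estimate because few days fall in the tail. Dynamic quantile models were developed for daily data by Engle and Manganelli (2004) and Xiao and Koenker (2009). Realized measures were brought into GARCH models by Hansen et al.\ (2012), among others, and into quantile regression by \v Zike\v s and Barun\'ik (2016). Kim, Oh and Wang (2021), henceforth KOW, joined these lines of work. They fit a realized GARCH model by quasi-maximum likelihood (QML) and then run a quantile regression on the fitted volatility. Their main result, Theorem 2, is the asymptotic normality of this estimator. It leaves open whether the limiting variance can be reduced, and by how much.

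For daily data, efficiency has been studied extensively. Drost and Klaassen (1997) estimate GARCH parameters efficiently, and Francq and Zako\"ian (2015), Zheng et al.\ (2018) and Lei and Zhu (2024) develop residual-based, hybrid and composite quantile estimators. Visser (2011) improves the estimation of volatility parameters with intraday proxies. In all of this work, the shape of the innovation law is learned from one return per day. Dimitriadis and Halbleib (2022) learn quantiles from intraday returns under self-similarity, and KOW ask for a method that does not depend on that condition.

We find the efficiency bound of the KOW model and an estimator that attains it. Specifically, we combine three restrictions: the mean of the realized measure, the independence of the innovations, and the zero mean of trading gains. The first step is a regularized moment update of the QML estimator. The second is a weighted quantile of the residuals. Neither density estimation nor self-similarity is needed. With unrestricted drift, only buy-and-hold gains are known to have mean zero. With zero drift, every intraday strategy qualifies, and the intraday path then carries information about the quantile itself.

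Several ideas are borrowed. Hedging gains are classical control variates in simulation (Clewlow and Carverhill, 1994), and optimal quadratic hedging goes back to F\"ollmer and Sondermann (1986). The closest statistical use of the martingale property that we know is the estimation of long-horizon moments by Neuberger (2012) and Neuberger and Payne (2021). Growing and regularized sets of moments are due to Chamberlain (1987), Carrasco and Florens (2000) and Donald et al.\ (2003). Our weights are those of Back and Brown (1993); see M\"uller et al.\ (2006) for weighted residual distributions in autoregressions. These results do not supply the lower bound here. An alternative law must keep the price a martingale and the innovations exactly independent, and these two infinite families of constraints interact. We satisfy both by correcting the innovation law on a small fraction of days on which the whole return occurs overnight.

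Section \ref{s2} describes the models and the bound. Section \ref{s3} gives the estimator and its asymptotic theory. Section \ref{s4} evaluates the gain, and Section \ref{s5} concludes. Proofs are in Section \ref{s6}.

\section{Dynamic quantile models}\label{s2}

\subsection{Realized GARCH models}

Let the log price $X$ be a continuous It\^o process, and let $\lambda$ be the length of the trading session. Day $i$ is described by the path
\[
Z_i(u)=X_{i-\lambda+\lambda u}-X_{i-1},\qquad 0\le u\le1 .
\]
The daily return is $Y_i=Z_i(1)$, the squared overnight return is $OV_i=Z_i(0)^2$, and $IV_i$ is the quadratic variation of $Z_i-Z_i(0)$. We observe $Z_i(j/m)$ for $1\le i\le n$ and $0\le j\le m$, and $RV_i$ is the sum of the $m$ squared increments. Put $\FF_i=\sigma(Z_j:j\le i)$ and $\FF_{i-1,u}=\FF_{i-1}\vee\sigma(Z_i(u'):u'\le u)$.

For $\theta=(\omega,\gamma,\alpha,\beta)^\top$, let
\begin{equation}\label{series}
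h_i(\theta)=\frac{\omega}{1-\gamma}+\sum_{j\ge1}\gamma^{j-1}\big(\alpha\sqrt{IV_{i-j}}+\beta\sqrt{OV_{i-j}}\big),
\end{equation}
which solves the realized GARCH recursion. Write $h_i=h_i(\theta_0)$. The inference of KOW rests on
\begin{equation}\label{modelG}
Y_i=h_i\epsilon_i,\qquad E[IV_i+OV_i\mid\FF_{i-1}]=h_i^2,
\end{equation}
where $\epsilon_i$ is independent of $\FF_{i-1}$ and has an unknown law $F$ with mean zero. We call this \emph{model G}, for general drift. \emph{Model M} adds the martingale condition
\begin{equation}\label{modelM}
E[Y_i-Z_i(u)\mid\FF_{i-1,u}]=0,\qquad0\le u\le1,
\end{equation}
which holds when the drift is zero, as in the simulations of KOW. Neither model restricts leverage or the intraday volatility pattern.

Fix $\tau\in(0,1)$, let $f$ be the density of $F$, and put $q=F^{-1}(\tau)$. The conditional $\tau$-quantile of $Y_i$ is $qh_i=\theta_{\tau0}^\top A_i$, where
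\[
\theta_{\tau0}=q\theta_0,\qquad A_i=(1,h_{i-1},\sqrt{IV_{i-1}},\sqrt{OV_{i-1}})^\top .
\]
As in KOW, the parameter of interest is $\theta_{\tau0}$. We use the notation
\[
\Psi_i=\frac{Z_i}{h_i},\quad V_i=\frac{IV_i+OV_i}{h_i^2},\quad \dot h_i=\frac{\partial h_i(\theta_0)}{\partial\theta},\quad d_i=\frac{\dot h_i}{h_i},\quad \chi_i=\frac{\tau-\I(\epsilon_i\le q)}{f(q)} .
\]
A variable without a day index refers to day 1. Let $\bar d=Ed$, $D=E[dd^\top]$ and $\theta^\circ=(\omega_0,0,\alpha_0,\beta_0)^\top$. From \eqref{series},
\begin{equation}\label{ident}
h_i=\theta_0^\top A_i,\qquad \dot h_i=A_i+\gamma_0\dot h_{i-1},\qquad d_i^\top\theta^\circ=1,\qquad D\theta^\circ=\bar d .
\end{equation}

\subsection{Trading gains and the efficiency bound}

Let $L_0^2=\{s\in L^2(\FF_1):E[s\mid\FF_0]=0\}$. The space $\HH\subset L^2_0$ of trading gains is the closed span of the variables $c\epsilon$, with $c$ bounded and $\FF_0$-measurable. In model M we add to its generators the variables $\phi\{\epsilon-\Psi(u)\}$, with $\phi$ bounded and $\FF_{0,u}$-measurable.

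Let $\cS$ consist of all $s\in L_0^2$ orthogonal to $\HH$ for which there is $v=v(s)\in\mathbb R^4$ such that
\begin{equation}\label{tangent}
\begin{gathered}
E[sV\mid\FF_0]=2d^\top v,\\
E[se^{\ii t\epsilon}\mid\FF_0]-d^\top v\,E[\ii t\epsilon e^{\ii t\epsilon}]\ \text{ is nonrandom for every }t\in\mathbb R .
\end{gathered}
\end{equation}
These are the model equations linearized along a score $s$ that moves $\theta$ in the direction $v$. Lemma \ref{l1} shows that $\cS$ is closed and that $v(\cdot)$ is linear and continuous. Hence there is a unique $\eta^*\in\cS^4$ with $E[\eta^*s]=v(s)$ on $\cS$. With $\Pi$ the orthogonal projection onto $\cS$, define
\begin{equation}\label{bound}
\psi^*=q(I-\theta_0\bar d^\top)\eta^*+\theta_0\Pi\chi,\qquad\Sigma^*=E[\psi^*\psi^{*\top}] .
\end{equation}
We write $\Sigma_G^*$ or $\Sigma_M^*$ when the model matters.

A \emph{scale score} is a variable $\kappa\in L_0^2$, orthogonal to $\HH$, such that
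\begin{equation}\label{kappa}
E[\kappa V\mid\FF_0]=2,\qquad E[\kappa e^{\ii t\epsilon}\mid\FF_0]=E[\ii t\epsilon e^{\ii t\epsilon}]\quad\text{for all }t\in\mathbb R.
\end{equation}
Its existence expresses that one day carries finite information about its scale.

\section{Estimation procedure}\label{s3}

\subsection{Two-step estimation procedure}

A \emph{trigonometric functional} is the sine or cosine of a finite rational linear combination of coordinates $Z_j(u)$ with $u$ rational. Let $c_1,c_2,\dots$ list those that involve only days $j\le0$. Let $(u_k,\phi_k)$ list the pairs in which $u_k\in[0,1]$ is rational and the functional $\phi_k$ may also involve $Z_1(u)$ for $u\le u_k$. Let $g_1,g_2,\dots$ list the functions $\sin(tx)$ and $\cos(tx)$ with $t$ rational. Allowing repetitions, we order each list so that its $k$th entry looks back at most $k$ days and has coefficients of absolute sum at most $k$. The shifts to day $i$ are $c_{k,i}$ and $\phi_{k,i}$.

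For an integer $K$, the vector $M_i$ and the matrix $J$ have the following entries and rows, where $k,l\le K$:
\[
\begin{array}{ll}
\text{entry of }M_i&\text{row of }J\\ \hline
c_{k,i}(V_i-1)&2E[c_kd^\top]\\
c_{k,i}\epsilon_i&0\\
(c_{k,i}-Ec_k)\{g_l(\epsilon_i)-Eg_l(\epsilon)\}&E[\epsilon g_l'(\epsilon)]\,E[(c_k-Ec_k)d^\top]\\
\phi_{k,i}\{\epsilon_i-\Psi_i(u_k)\}\quad\text{(model M only)}\qquad&0
\end{array}
\]
The $M_i$ are martingale differences. Put
\[
W=(E[MM^\top]+K^{-1}I)^{-1},\qquad G=(J^\top WJ)^{-1}J^\top W,\qquad\Lambda=W(I-JG).
\]

Define $\hat h_i(\theta)$ by \eqref{series}, with $RV$ in place of $IV$ and the sum restricted to $j<i$. Let $\tilde\theta$ be an initial estimator. We obtain $\hat M_i,\hat J,\hat W,\hat G,\hat\Lambda$ by substituting $\hat h_i(\tilde\theta)$ and its gradient for $h_i$ and $\dot h_i$, $RV_i$ for $IV_i$, $Z_i(\lfloor mu\rfloor/m)$ for $Z_i(u)$, and sample means for expectations. All sums and means over days run over $K<i\le n$. Let $\bar M$ be the mean of the $\hat M_i$.

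The first step is
\[
\hat\theta=\tilde\theta+\hat G\bar M .
\]
In the second step, with $\rho_\tau(x)=x\{\tau-\I(x<0)\}$, we compute
\[
\hat p_i=(1-\hat M_i^\top\hat\Lambda\bar M)_+,\qquad
\hat q=\arg\min_x\sum_i\hat p_i\,\rho_\tau\Big(\frac{Y_i}{\hat h_i(\hat\theta)}-x\Big),\qquad
\hat\theta_\tau=\hat q\,\hat\theta .
\]
We take the smallest minimizer, and assign arbitrary values when a quantity is undefined. The weights do not depend on $\tau$, so the forecasts $\hat q\,\hat h_{n+1}(\hat\theta)$ do not cross.

\begin{assumption}\label{a1}~
\begin{enumerate}
\item[(a)] $\theta_0\in(0,\infty)^4$ and $\gamma_0+\alpha_0+\beta_0<1$. The sequence $(Z_i)$ is strictly stationary and ergodic, and $E[h^2+\epsilon^2+V^2]<\infty$.
\item[(b)] $E|RV-IV|+E|\sqrt{RV}-\sqrt{IV}|\le Cm^{-1/2}$ and $E|Z(u)-Z(u')|^2\le C|u-u'|$.
\item[(c)] $f$ is continuous and $f(q)>0$.
\item[(d)] $E[AA^\top]$ is nonsingular.
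\end{enumerate}
\end{assumption}

\begin{assumption}\label{a2}
For some $a>0$, $E[|\epsilon|^{2+a}+V^{2+a}]<\infty$ and $(Z_i)$ is strongly mixing with coefficients $O(j^{-a})$.
\end{assumption}

\begin{remark}
Because we use the daily paths, we assume that they are stationary, where KOW assume this of daily summaries. The first bound in (b) follows from their condition $E(RV-IV)^2\le C/m$ when $E[IV^{-1}]<\infty$; their proof also uses the rate $m^{-1/2}$ for square roots. The second bound holds when drift and volatility have bounded second moments. We do not need their tail condition $P(\max_{i\le n}Y_i^2>n^{\delta_1})\le\exp(-n^{\delta_2})$. Assumption \ref{a2} serves only to give an explicit choice of $K$. For comparison, the proof in KOW invokes geometric $\beta$-mixing of the daily summaries.
\end{remark}

Under Assumption \ref{a1}, $J$ has rank four for all $K$ beyond some $K_0$. We consider two regimes:
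\begin{itemize}
\item[(F)] $K\ge K_0$ is fixed.
\item[(I)] Assumption \ref{a2} holds, $K\to\infty$, and $\log K=o\{\log\min(n,m/n)\}$.
\end{itemize}
An admissible choice in (I) is $K=\lceil\log\min(n,m/n)\rceil$. Define
\[
\eta_K=GM,\qquad\chi_K=\chi-E[\chi M^\top]\Lambda M,\qquad\psi_K=q(I-\theta_0\bar d^\top)\eta_K+\theta_0\chi_K,
\]
and $\Sigma_K=E[\psi_K\psi_K^\top]$. A further subscript $i$ denotes the shift to day $i$.

\begin{theorem}\label{t1}
In model G or M, suppose that Assumption \ref{a1} holds, $n/m\to0$ and $\tilde\theta-\theta_0=O_p(n^{-1/2})$. In both regimes,
\[
\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\eta_{K,i}+o_p(1).
\]
\end{theorem}

By Theorem 1 of KOW, the QML estimator can serve as $\tilde\theta$ under their Assumption 1, which contains no exponential tail condition. Our main limit theorem is the following.

\begin{theorem}\label{t2}
Under the conditions of Theorem \ref{t1}, in both regimes,
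\begin{equation}\label{main}
\sqrt n(\hat\theta_\tau-\theta_{\tau0})=n^{-1/2}\sum_i\psi_{K,i}+o_p(1).
\end{equation}
In regime (F) the limit law is $N(0,\Sigma_K)$, and $\Sigma_K\to\Sigma^*$ as $K\to\infty$. In regime (I),
\begin{equation}\label{clt}
\sqrt n(\hat\theta_\tau-\theta_{\tau0})\overset d\to N(0,\Sigma^*).
\end{equation}
Without Assumption \ref{a2}, \eqref{clt} holds along some sequence $K\to\infty$, which may depend on the law.
\end{theorem}

\subsection{Efficiency of the two-step estimator}

Let $\Gamma_1=E[A_1A_1^\top/h_1]$ and $\Gamma_2=q\gamma_0E[A_1\dot h_0^\top/h_1]$. In our notation, Theorems 1 and 2 of KOW state that their estimator satisfies $\sqrt n(\hat\theta_\tau^{RG}-\theta_{\tau0})=n^{-1/2}\sum_i\psi_i^{RG}+o_p(1)$, where
\[
\psi^{RG}=\Gamma_1^{-1}\big\{A\chi-\tfrac12\Gamma_2D^{-1}d(V-1)\big\}.
\]
We define $\Sigma^{RG}$ as the covariance of $\psi^{RG}$. (The cross term in their displayed covariance has the opposite sign to the one this expansion gives.)

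\begin{theorem}\label{t3}
Suppose that Assumption \ref{a1} holds and $\Sigma^{RG}$ is finite. In either model, $\Pi\psi^{RG}=\psi^*$, and therefore
\[
\Sigma^{RG}-\Sigma^*=E[(\psi^{RG}-\psi^*)(\psi^{RG}-\psi^*)^\top]\succeq0 .
\]
If $(IV,OV)$ has a Lebesgue density given $\FF_0$, then $\Sigma^{RG}\ne\Sigma^*$. For a law in model M, $\Sigma^{RG}\succeq\Sigma_G^*\succeq\Sigma_M^*$.
\end{theorem}

The lower bound requires one more condition.

\begin{assumption}\label{a3}
The density $f$ is bounded, and one of the following holds.
\begin{enumerate}
\item[(a)] $\Psi_1$ is independent of $\FF_0$.
\item[(b)] There is a scale score with $E[\kappa^2+V^2\mid\FF_0]\le C$, and the bounds in Assumption \ref{a1}(b) hold for the path $\Psi$ in place of $Z$, conditionally on $\FF_0$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{t4}
Let $P$ be a law in model G or M that satisfies Assumptions \ref{a1} and \ref{a3}, and let $\Sigma^*$ be its bound in that model. For every $b\in\mathbb R^4$ and $\varsigma>0$, there is a family $\{P_t:|t|<t_0\}$ with the following properties.
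\begin{enumerate}
\item[(a)] Under $P_t$, the same model holds exactly on all days $i\ge1$, with quantile parameter $\theta_\tau(t)$. The law of the days $i\le0$ does not depend on $t$. The law $P_0$ satisfies Assumption \ref{a1}. It has a stationary coupling with $P$ under which the two paths of a given day are within $\varsigma$ in supremum norm with probability at least $1-\varsigma$.
\item[(b)] Every sequence of estimators $T_n$, even one based on the complete paths $(Z_i)_{i\le n}$, satisfies
\[
\mathcal R(T):=\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|t|\le c/\sqrt n}E_t\min\big\{c,\,n(T_n-b^\top\theta_\tau(t))^2\big\}\ge b^\top\Sigma^*b-\varsigma .
\]
\item[(c)] If $n/m\to0$ and $\tilde\theta$ is $\sqrt n$-consistent under $P_0$, then $\mathcal R(b^\top\hat\theta_\tau)\le b^\top\Sigma^*b+\varsigma$ for a suitable fixed $K$.
\end{enumerate}
\end{theorem}

\begin{remark}
As in Chamberlain (1987), the bound concerns arbitrarily small neighborhoods of $P$. We do not claim a convolution theorem at $P$ itself. Part (b) applies to all estimators, including weighted, composite and adaptive versions of quantile regression. Part (c) shows that moving from $P$ to $P_0$ has not made the problem harder.
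\end{remark}

\section{An analytic study}\label{s4}

The bound is explicit when the true standardized paths $\Psi_i$ are independent of the past. The estimator does not use this property.

Let $\HH_0$ be the closed span of $\epsilon$ and, in model M, of the gains $\phi\{\epsilon-\Psi(u)\}$ with $\phi$ a bounded function of $(\Psi(u'))_{u'\le u}$. Let $\cN$ be the space of centered square-integrable functions of $\Psi$ orthogonal to $\HH_0$, and let $\Pi_0$ project onto $\cN$. Define
\[
R_\tau=\min_{y\in\HH_0}E\{\I(\epsilon\le q)-\tau-y\}^2,\qquad I^*=\min\{E\kappa^2:\kappa\in\cN\text{ is a scale score}\}.
\]
Thus $R_\tau$ is the least mean square error of hedging a digital payoff. Let $\kappa^*$ attain the second minimum. If no such scale score exists, put $I^*=\infty$ and $\kappa^*/I^*=0$.

\begin{theorem}\label{t5}
If Assumption \ref{a1} holds and $\Psi_1$ is independent of $\FF_0$, then
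\begin{equation}\label{explicit}
\psi^*=\theta_0\Pi_0\chi-\frac q2(\theta_0-\theta^\circ)\Pi_0V+qD^{-1}(d-\bar d)\frac{\kappa^*}{I^*}.
\end{equation}
In particular, the block of $\Sigma^*$ for $(q\omega_0,q\alpha_0,q\beta_0)$ is the corresponding block of
\begin{equation}\label{block}
\frac{R_\tau}{f(q)^2}\theta^\circ\theta^{\circ\top}+\frac{q^2}{I^*}\big(D^{-1}-\theta^\circ\theta^{\circ\top}\big).
\end{equation}
\end{theorem}

\begin{remark}
Residual-based GARCH quantile estimators have covariances of the shape \eqref{block}, with $\tau(1-\tau)$ in the first term (Francq and Zako\"ian, 2015). A better volatility estimator changes only the second term. Here the first term also falls: $R_\tau<\tau(1-\tau)$, because $E[\chi\epsilon]=E\rho_\tau(\epsilon-q)/f(q)>0$. By \eqref{kappa} and the Cauchy--Schwarz inequality, $I^*$ is at least $4/\mathrm{Var}(V)$ and at least the Fisher information of $F$ for scale.
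\end{remark}

Now consider the designs
\begin{equation}\label{design}
\Psi_i(u)=\sqrt{S_i}\,\{\sqrt{1-w}\,N_i+\sqrt w\,B_i(u)\},\qquad0<w<1 .
\end{equation}
The $N_i$ are standard normal, the $B_i$ are Brownian motions, the $S_i$ have a common law, and all are independent. We take $S$ nonconstant and bounded away from zero, with $ES=1$ and $ES^2<\infty$. KOW simulate the case $w=0.75$ with a shifted noncentral chi-squared $S$. Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}(\tau)$, and $\He_k$ the Hermite polynomials.

\begin{corollary}\label{c1}
The designs \eqref{design} belong to model M and satisfy Assumptions \ref{a1} and \ref{a3}. They violate the tail condition of KOW. For each of them,
\[
\Sigma^{RG}-\Sigma_M^*\succeq\frac{\tau(1-\tau)-R_\tau}{f(q)^2}\,\Gamma_1^{-1}E[AA^\top]\Gamma_1^{-1}\succ0 .
\]
Along any sequence of designs with $w$ fixed and $\|S-1\|_\infty\to0$,
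\begin{equation}\label{ratio}
\liminf\frac{\bar d^\top\Sigma^{RG}\bar d}{\bar d^\top\Sigma_M^*\bar d}\ge
\liminf\frac{\bar d^\top\Sigma_G^*\bar d}{\bar d^\top\Sigma_M^*\bar d}\ge
\frac{\sum_{k\ge2}\He_{k-1}(z)^2/k!}{\sum_{k\ge2}(1-w)^k\He_{k-1}(z)^2/k!}\ge\frac1{(1-w)^2}.
\end{equation}
\end{corollary}

For $w=0.75$, the ratio of the two series is about $37$ at $\tau=0.05$ and about $57$ at $\tau=0.01$. It tends to infinity as the overnight share $1-w$ tends to zero.

\section{Conclusion}\label{s5}

We have replaced the limiting covariance in the main theorem of KOW by the efficiency bound of their model, and have given an estimator that attains it. When log prices are martingales, the intraday path is informative about the innovation quantile without any self-similarity.

The results are asymptotic, and we have not studied finite-sample performance. The additional gain in model M depends on \eqref{modelM}; if the drift is not negligible, the version for model G should be used. A data-driven choice of $K$ and the treatment of microstructure noise remain open.

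\section{Proofs}\label{s6}

Constants $C$ may change from line to line and do not depend on $n$, $m$ or $K$. We write $y_n=\tilde o_p(a_n)$ if $K^Cy_n=o_p(a_n)$ for every $C$, and $y_n=\tilde O_p(a_n)$ if $y_n=O_p(K^Ca_n)$ for some $C$. In regime (F) these are the usual symbols. Put $r_n=n^{-1/2}+(n/m)^{1/2}$. In both regimes, every positive power of $r_n$ is $\tilde o_p(1)$.

Since $\dim M\le4K^2$, summing bounds over coordinates costs only a power of $K$. The difference between the normalizations $n$ and $n-K$ is negligible. Let $\dot M_i$ be the vector whose four blocks are
\[
2c_{k,i}V_i,\qquad c_{k,i}\epsilon_i,\qquad(c_{k,i}-Ec_k)\epsilon_ig_l'(\epsilon_i),\qquad\phi_{k,i}\{\epsilon_i-\Psi_i(u_k)\},
\]
so that $J=E[\dot Md^\top]$.

\subsection{Preliminary lemmas}

\begin{lemma}\label{l1}
Under Assumption \ref{a1}, $D$ is nonsingular and $J$ has rank four for all large $K$. The space $\cS$ is closed, and $v(\cdot)$ is linear and continuous. Moreover, $\eta_K\to\eta^*$ and $\psi_K\to\psi^*$ in $L^2$.
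\end{lemma}

\begin{proof}
If $x^\top d=0$ a.s., then $x^\top A=0$ by stationarity and \eqref{ident}, so $x=0$. Thus $D$ is nonsingular.

By uniqueness of Fourier transforms, an integrable variable orthogonal to all $c_k$ has mean zero given $\FF_0$. The same holds for the $\phi_k$ with $u_k=u$ and $\FF_{0,u}$. Hence the kernels of $J$ decrease to $\{0\}$, which gives $K_0$. It also follows that $s\in L_0^2$ lies in $\cS$, with $v(s)=v$, if and only if $E[Ms]=Jv$ for all $K$. Here rational $t$ and $u$ suffice by continuity.

Let $\mathcal M=\bigcup_K\{x^\top M:x^\top J=0\}$. An element $s\in L_0^2$ is orthogonal to $\mathcal M$ exactly when $E[Ms]$ lies in the range of $J$ for each $K$. The preimage is then the same for all $K\ge K_0$. Therefore $\cS=L_0^2\cap\mathcal M^\perp$, which is closed. Since $GJ=I$, we have $v(s)=E[\eta_Ks]$ on $\cS$. So $v$ is linear and continuous, and $\Pi\eta_K=\eta^*$.

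The $j$th row of $G$ minimizes $E(x^\top M)^2+|x|^2/K$ subject to $x^\top J$ being the $j$th unit row. As $K$ grows, the feasible variables $x^\top M$ exhaust a translate of $\mathcal M$. The element of least norm in its closure is the $j$th coordinate of $\eta^*$. Comparison with any fixed feasible $x$ gives $\limsup\|\eta_K\|_2\le\|\eta^*\|_2$. As $\Pi\eta_K=\eta^*$, Pythagoras' theorem gives $\eta_K\to\eta^*$.

Likewise, $\Lambda E[M\chi]$ minimizes $E(\chi-x^\top M)^2+|x|^2/K$ subject to $x^\top J=0$. The same argument gives $\chi_K\to\Pi\chi$, and so $\psi_K\to\psi^*$.
\end{proof}

\begin{lemma}\label{l2}
In both regimes, the sample means of $MM^\top$, $M\chi$, $\dot Md^\top$, $c_k$, $d$, $c_kd$ and $\epsilon g_l'(\epsilon)$ are within $\tilde o_p(1)$ of their expectations, uniformly in $k,l\le K$. Also $\max_i|M_i|^2+\max_i|\dot M_i||d_i|=\tilde o_p(n)$.
\end{lemma}

\begin{proof}
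In regime (F), this follows from integrability and the ergodic theorem. In regime (I), let $y_i$ be a coordinate of one of these variables. We have $d\in L^2$ and, in model M, $\|\Psi(u)\|_{2+a}\le\|\epsilon\|_{2+a}$. H\"older's inequality gives $E|y_i|^{1+a'}\le CK^C$ for some $a'>0$. This proves the claim about maxima.

Define $y_i^\circ$ by cutting the series for $h_i$ and $\dot h_i$ at lag $\lceil\sqrt n\rceil$. For some $\varrho<1$, the following hold outside an event of probability $C/n$: the truncation errors are at most $n\varrho^{\sqrt n}$; $|\epsilon_i-q|>1/n$; and $IV_i$, $|\dot h_i|$ and the at most four values of $|Z_i|$ that enter $y_i$ outside the instruments are at most $n$. There $|y_i-y_i^\circ|\le1/n$ for large $n$.

Clip both variables at $\pm T$, $T\ge1$. The variable $y_i^\circ$ depends on at most $\lceil\sqrt n\rceil+1$ consecutive days. The covariance inequality for bounded mixing variables therefore yields
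\[
E\Big|n^{-1}\sum_i(y_i-Ey_i)\Big|\le CK^CT^{-a'}+CT/n+CTn^{-\min(a,1/2)/2}.
\]
Take $T$ to be a small power of $n$.
\end{proof}

We also need an expansion of the fitted volatility. Taking suprema over a small closed ball around $\theta_0$, put
\begin{gather*}
H_i=1+\sup_\theta\big(|\partial_\theta h_i|+|\partial_\theta^2h_i|\big),\qquad
\mathcal E_i=\sup_\theta\big(|\hat h_i(\theta)-h_i(\theta)|+|\partial_\theta\hat h_i-\partial_\theta h_i|\big),\\
e_i=H_i^2/n+\mathcal E_i+\mathcal E_i^2 .
\end{gather*}
These variables are $\FF_{i-1}$-measurable. From \eqref{series}, Assumption \ref{a1} and $(\sqrt x-\sqrt y)^2\le|x-y|$, we get $EH_i^2\le C$ and $E[\mathcal E_i+\mathcal E_i^2]\le C(m^{-1/2}+\varrho^i)$ for some $\varrho<1$. Hence
\begin{equation}\label{esum}
\sum_iEe_i\le C\sqrt n\,r_n .
\end{equation}
Both $h_i$ and $\hat h_i$ are bounded away from zero on the ball. By Taylor's theorem, uniformly over $|\Delta|\le C_0n^{-1/2}$,
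\begin{equation}\label{filter}
\begin{gathered}
\hat h_i(\theta_0+\Delta)/h_i=1+d_i^\top\Delta+O(e_i),\\
x_i:=h_i/\hat h_i(\theta_0+\Delta)-1=-d_i^\top\Delta+O(e_i),\qquad x_i^2=O(e_i),
\end{gathered}
\end{equation}
with nonrandom constants that depend on $C_0$.

\begin{lemma}\label{l3}
Suppose $\check v=\sqrt n(\check\theta-\theta_0)=O_p(1)$. Fix $x\in\mathbb R$ and put $\iota_i=\I\{Y_i/\hat h_i(\check\theta)\le q+x/\sqrt n\}-\I(\epsilon_i\le q)$. Then
\[
n^{-1/2}\sum_i\iota_i=f(q)(x+q\bar d^\top\check v)+o_p(1),\qquad\sum_i|\iota_i|=O_p(\sqrt n).
\]
\end{lemma}

\begin{proof}
It suffices to work on $\{|\check v|\le C_0\}$. Cover this ball by finitely many balls of radius $\varsigma$. When $\check v$ lies in the one centered at $v$, \eqref{filter} places the first indicator between $\I(\epsilon_i\le q+y_i^-)$ and $\I(\epsilon_i\le q+y_i^+)$, where
\[
y_i^\pm=n^{-1/2}(x+qd_i^\top v\pm\varsigma|q||d_i|)\pm Ce_i
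\]
is $\FF_{i-1}$-measurable. We have $|F(q+y)-\tau|\le C|y|$ for all $y$, and $\sum_iE|y_i^\pm|=O(\sqrt n)$. This proves the second claim. It also shows that the martingale
\[
n^{-1/2}\sum_i\{\I(\epsilon_i\le q+y_i^\pm)-\I(\epsilon_i\le q)-F(q+y_i^\pm)+\tau\}
\]
has variance $O(n^{-1/2})$.

For each $\varsigma'>0$, we have $|F(q+y)-\tau-f(q)y|\le\varsigma'|y|+C_{\varsigma'}\min(|y|,y^2)$. At $y=y_i^\pm$ the minimum is $O(e_i)$. By \eqref{esum} and the ergodic theorem,
\[
n^{-1/2}\sum_i\{F(q+y_i^\pm)-\tau\}=f(q)\big(x+q\bar d^\top v\pm\varsigma|q|E|d|\big)+o_p(1).
\]
Letting $\varsigma\to0$ proves the first claim.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Put $\Delta=\tilde\theta-\theta_0$ and work on $\{|\Delta|\le C_0n^{-1/2}\}$. For the moment, center the third block of $\hat M_i$ at the true means. Each entry of $M_i$ is then a product $c_iy_i$ of a bounded instrument and one of the four second factors, and the corresponding entry of $\dot M_i$ is $c_i\dot y_i$. We have
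\[
\|\hat c_i-c_i\|_2\le CKm^{-1/2},\qquad\|y_i\|_2+\|\dot y_i\|_2\le CK,\qquad E[\,|\dot y_i|\mid\FF_{i-1}]\le CK .
\]
With $x_i$ from \eqref{filter}, Taylor's theorem gives
\[
|\hat y_i-y_i-\dot y_ix_i|\le CK^2(V_i+\epsilon_i^2)x_i^2+C|RV_i-IV_i|+C|Z_i(u_k)-Z_i(\lfloor mu_k\rfloor/m)| .
\]
Now $e_i$ is $\FF_{i-1}$-measurable, $E[V_i+\epsilon_i^2\mid\FF_{i-1}]$ is constant, and $\max_i|d_i^\top\Delta|=O_p(1)$. Thus \eqref{esum}, \eqref{filter} and Assumption \ref{a1}(b) imply
\[
\sum_i|\hat M_i-M_i+\dot M_id_i^\top\Delta|=\tilde O_p(\sqrt n\,r_n).
\]
Bound the sum of squares of these remainders by the square of their sum, and apply Lemma \ref{l2}. This gives
\begin{equation}\label{mexp}
\bar M=n^{-1}\sum_iM_i-J\Delta+\tilde o_p(n^{-1/2}),\qquad n^{-1}\sum_i|\hat M_i-M_i|^2=\tilde o_p(1).
\end{equation}

The sample mean of $\hat c_{k,i}$ is $Ec_k+\tilde o_p(1)$. By the expansion above, the sample mean of $g_l(\hat\epsilon_i)$ is $Eg_l(\epsilon)+\tilde O_p(n^{-1/2})$. Centering at sample means changes $\bar M$ by the product of these two errors, and changes each $\hat M_i$ by a uniform $\tilde o_p(1)$. So \eqref{mexp} holds for the actual $\hat M_i$.

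Next,
\[
|\hat d_i-d_i|\le C(H_i|\Delta|+\mathcal E_i+H_i|x_i|),\qquad
|\hat\epsilon_ig_l'(\hat\epsilon_i)-\epsilon_ig_l'(\epsilon_i)|\le K^2(|\epsilon_i|+\epsilon_i^2)|x_i| .
\]
Since $|x_i|\le Ce_i^{1/2}$, both have sample mean $\tilde o_p(1)$. Lemma \ref{l2} then gives $\hat J-J=\tilde o_p(1)$. With \eqref{mexp}, it also gives $n^{-1}\sum_i\hat M_i\hat M_i^\top-E[MM^\top]=\tilde o_p(1)$.

The matrices $W$ and $\hat W$ have norm at most $K$. The smallest eigenvalue of $J^\top WJ$ is at least $C^{-1}K^{-2}$, because $E|M|^2\le CK^2$ and $J$ contains the rows present at $K_0$. Hence $G$ and $\Lambda$ have norms at most $CK^C$, and $\hat G-G$ and $\hat\Lambda-\Lambda$ are $\tilde o_p(1)$. Finally, $GJ=I$, $\Lambda J=0$ and $\sum_iM_i=\tilde O_p(\sqrt n)$. We conclude that
\begin{equation}\label{first}
\hat\theta-\theta_0=\frac Gn\sum_iM_i+\tilde o_p(n^{-1/2}),\qquad
\hat\Lambda\bar M=\frac\Lambda n\sum_iM_i+\tilde o_p(n^{-1/2}).
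\end{equation}
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t2}}

By Lemma \ref{l1}, $\|\eta_K\|_2$ is bounded, so $\hat\theta-\theta_0=O_p(n^{-1/2})$. By Lemma \ref{l2}, \eqref{mexp} and \eqref{first}, $\max_i|\hat M_i^\top\hat\Lambda\bar M|=o_p(1)$. With probability tending to one, the positive part in $\hat p_i$ can therefore be dropped.

Fix $x$ and apply Lemma \ref{l3} with $\check\theta=\hat\theta$. The Cauchy--Schwarz inequality gives $n^{-1}\sum_i\hat M_i\iota_i=\tilde O_p(n^{-1/4})$. Also $n^{-1}\sum_i\hat M_i\chi_i=E[M\chi]+\tilde o_p(1)$. Together with \eqref{first}, this yields
\[
\frac1{\sqrt n}\sum_i\hat p_i\Big\{\tau-\I\Big(\frac{Y_i}{\hat h_i(\hat\theta)}\le q+\frac x{\sqrt n}\Big)\Big\}=f(q)(Q_n-x)+o_p(1),
\]
where $Q_n=n^{-1/2}\sum_i(\chi_{K,i}-q\bar d^\top\eta_{K,i})=O_p(1)$. The left side is nonincreasing in $x$, so the expansion is uniform on compact sets. It is positive exactly when $x<\sqrt n(\hat q-q)$. Hence $\sqrt n(\hat q-q)=Q_n+o_p(1)$, and the product rule gives \eqref{main}.

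For fixed $K$, apply the central limit theorem for stationary ergodic martingale differences. When $K\to\infty$, the second moment of $n^{-1/2}\sum_i(\psi_{K,i}-\psi_i^*)$ is at most $E|\psi_K-\psi^*|^2$, which tends to zero by Lemma \ref{l1}. This proves \eqref{clt}. The last assertion follows from the fixed-$K$ limits and $\Sigma_K\to\Sigma^*$ by a diagonal argument.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t3}}

Take $s\in\cS$, and put $v=v(s)$ and $r=E[s\chi]-q\bar d^\top v$. By \eqref{bound},
\begin{equation}\label{deriv}
E[\psi^*s]=qv+r\theta_0 .
\end{equation}
Consider the atomless signed measure $\nu(\cdot)=E[s\I(\epsilon\in\cdot)\mid\FF_0]-E[s\I(\epsilon\in\cdot)]$. By \eqref{tangent}, it almost surely has the same Fourier transform as the distributional derivative of $x\mapsto-(d-\bar d)^\top v\,xf(x)$. Since $xf(x)$ is continuous and integrable, $\nu(-\infty,x]=-(d-\bar d)^\top v\,xf(x)$ for all $x$. At $x=q$ this gives
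\[
E[s\chi\mid\FF_0]=r+qd^\top v .
\]
By \eqref{ident}, $EA=\Gamma_1\theta_0$ and $qE[Ad^\top]=q\Gamma_1+\Gamma_2$. Therefore
\[
E[\psi^{RG}s]=\Gamma_1^{-1}\{r\Gamma_1\theta_0+(q\Gamma_1+\Gamma_2)v-\Gamma_2v\}=qv+r\theta_0 .
\]
Comparison with \eqref{deriv} shows that $\Pi\psi^{RG}=\psi^*$, and the covariance identity follows. The space $\cS$ of model M is contained in that of model G, so $\Sigma_G^*\succeq\Sigma_M^*$.

Now suppose that $\Sigma^{RG}=\Sigma^*$. Then $\psi^{RG}=\psi^*\perp\HH$, so
\[
A\,E[\chi\epsilon]=\tfrac12\Gamma_2D^{-1}d\,E[V\epsilon\mid\FF_0].
\]
Since $E[\chi\epsilon]>0$, Assumption \ref{a1}(d) forces $\Gamma_2$ to be invertible. With $Q=D\Gamma_2^{-1}$, there is thus a nonzero random scalar $c$ such that
\[
QA_1=c\,\dot h_1=c\,(A_1+\gamma_0\dot h_0).
\]
The first coordinate of $\dot h_1$ is $1/(1-\gamma_0)$, so $c$ is a fixed linear function of $A_1$.

Condition on $\FF_{-1}$, which fixes $h_0$ and $\dot h_0$. If a conditional density exists, the last display holds for $(\sqrt{IV_0},\sqrt{OV_0})$ in a set of positive Lebesgue measure. It is then a polynomial identity in these two variables. Its quadratic terms show that $c$ does not depend on them. Its linear terms give $c=Q_{33}$. Its constant terms give $\gamma_0\dot h_0=(Q/Q_{33}-I)(1,h_0,0,0)^\top$. So $\dot h_0$ lies in a fixed subspace of dimension at most two, which contradicts the nonsingularity of $D$.\hfill$\blacksquare$

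\subsection{Proof of Theorem \ref{t4}}

We use the following consequence of the $L^1$ closure property of stochastic integrals (Yor, 1978).

\begin{lemma}\label{l4}
On a filtered space satisfying the usual conditions, let $\cD$ be the space of terminal values of square-integrable stochastic integrals with respect to a continuous martingale on $[0,1]$. Then the bounded elements of $\cD^\perp$ are dense in $\cD^\perp$.
\end{lemma}

\begin{proof}
Let $y\in\cD^\perp$ be orthogonal to every bounded element of $\cD^\perp$. By the Hahn--Banach theorem, there are $y_k\in\cD$ with $y_k\to y$ in $L^1$. Let $N^k$ and $N$ be the martingales with these terminal values. Doob's inequality gives $\sup|N^k-N|\to0$ in probability. So $N$ is continuous and starts at zero, and $\langle N^k-N\rangle_1\to0$ in probability. Since $y\perp\cD$ and $\cD$ is stable under stopping, $\langle N,N^k\rangle=0$. Thus $\langle N\rangle_1\le\langle N^k-N\rangle_1$, and $y=0$.
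\end{proof}

Put $s=b^\top\psi^*$ and $\sigma^2=Es^2=b^\top\Sigma^*b$. With $v$ and $r$ as in \eqref{deriv}, we have $b^\top(qv+r\theta_0)=\sigma^2$. If $\sigma=0$, take $P_t=P$. We therefore assume $\sigma>0$.

\medskip\noindent\textbf{Step 1: a nearby law.}
Adjoin i.i.d.\ triples $(L_i,\xi_i,\zeta_i)$, independent of $(Z_i)$ and with independent components. Here $L_i\sim N(-\delta^2,\delta^2)$, $\xi_i$ is Bernoulli with mean $\pi=\delta^3$, and $\zeta_i$ is uniform on $\{0,2\}$. Let $\GG_i$ be generated by $\FF_i$ and the triples up to day $i$. Define
\[
\Psi_i^\delta(u)=e^{L_i}\times\begin{cases}
\Psi_i(u)&\text{if }\xi_i=0,\\
\epsilon_i&\text{if }\xi_i=1,\text{ in model M},\\
(1-u)\sqrt{\zeta_i}+u\epsilon_i&\text{if }\xi_i=1,\text{ in model G}.
\end{cases}
\]
A superscript $\delta$ marks quantities built from these paths. The variable $\epsilon^\delta=e^L\epsilon$ is centered and independent of $\GG_0$. Since $Ee^{2L}=1$, and $E\epsilon^2=1$ in model M, we have $E[V^\delta\mid\GG_0]=1$. Also $E[(V^\delta)^2\mid\GG_0]\le C$. In model M this uses $E\epsilon^4\le CEV^2$, which follows from the Burkholder--Davis--Gundy inequality.

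Let $a_i^\delta=\gamma_0+\alpha_0[\Psi_i^\delta]^{1/2}+\beta_0|\Psi_i^\delta(0)|$, where the bracket is the intraday quadratic variation. Define $a_i$ from $\Psi_i$ in the same way. With $\varrho=\gamma_0+\alpha_0+\beta_0$,
\[
E[(a_i^\delta)^2\mid\GG_{i-1}]\le\varrho^2<1,\qquad E[(a_i^\delta-a_i)^2\mid\GG_{i-1}]\le C\delta^2 .
\]
So $h_i^\delta=\omega_0\sum_{k\ge0}a_{i-1}^\delta\cdots a_{i-k}^\delta$ converges in $L^2$. The sequence $Z_i^\delta=h_i^\delta\Psi_i^\delta$ is stationary and ergodic, and it satisfies the model with parameter $\theta_0$. Its law is $P_0$.

The identity $h_{i+1}^\delta-h_{i+1}=a_i^\delta(h_i^\delta-h_i)+(a_i^\delta-a_i)h_i$ gives $\|h^\delta-h\|_2\le C\delta$. As $\delta\to0$, it follows that $Z^\delta\to Z$ uniformly in probability. It also follows that $A^\delta$, $\dot h^\delta$, $d^\delta$ and, for fixed $K$, $M^\delta$ converge in $L^2$ to their counterparts under $P$. The density $f^\delta(x)=E[e^{-L}f(xe^{-L})]$ is continuous and converges locally uniformly to $f$. Hence $q^\delta\to q$ and $\chi^\delta\to\chi$ in $L^2$, and
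\begin{equation}\label{cont}
\Sigma_K^\delta\to\Sigma_K\qquad\text{for each fixed }K\ge K_0 .
\end{equation}
Under either part of Assumption \ref{a3}, the bounds in Assumption \ref{a1}(b) hold conditionally for $\Psi$. They are immediate for the constant and linear replacement paths. Thus $P_0$ satisfies Assumption \ref{a1} for small $\delta$.

\medskip\noindent\textbf{Step 2: tilts that preserve the model.}
In model G, put $\cD=\{0\}$. In model M, let $\cD$ be the space of square-integrable integrals with respect to
\[
\Psi^\delta(u)-\Psi^\delta(0)=(1-\xi)e^L\{\Psi(u)-\Psi(0)\},
\]
in the usual augmentation of $\GG_0\vee\sigma(L,\xi,\zeta)\vee\FF_{0,u}$. Its elements vanish on $\{\xi=1\}$. It contains $\phi\{\epsilon^\delta-\Psi^\delta(u)\}$ for every bounded function $\phi$ of the past and of $(\Psi^\delta(u'))_{u'\le u}$.

Let $\cT$ be the set of $y\in L^2(\GG_1)$ such that
\begin{enumerate}
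\item[(i)] $E[y\mid\GG_0,\epsilon^\delta]=\varphi_y(\epsilon^\delta)$ for a nonrandom function $\varphi_y$, and $\varphi_y(\epsilon^\delta)$ is orthogonal to $1$ and $\epsilon^\delta$;
\item[(ii)] $E[yV^\delta\mid\GG_0]=0$;
\item[(iii)] $y\perp\cD$.
\end{enumerate}
In model M, It\^o's formula gives $(\epsilon^\delta)^2-V^\delta\in\cD$. Given (i) and (iii), condition (ii) then says that $\varphi_y(\epsilon^\delta)$ is orthogonal to $(\epsilon^\delta)^2$.

We claim that, for fixed $\delta$, the bounded elements of $\cT$ are dense in $\cT$. Let $y\in\cT$. By Lemma \ref{l4}, choose a bounded $y_1\perp\cD$ close to $y$. Choose a bounded continuous $\varphi$ close to $\varphi_y$ in $L^2(F^\delta)$ that satisfies the same two orthogonality relations, or three in model M. This is possible because a dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. Put
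\[
y_2=y_1+\pi^{-1}\xi\{\varphi(\epsilon^\delta)-E[y_1\mid\GG_0,\epsilon^\delta]\}.
\]
As $\xi$ is independent of $(\GG_0,\epsilon^\delta)$, the bounded variable $y_2$ satisfies (i) with the function $\varphi$. It satisfies (iii) because the correction is supported on $\{\xi=1\}$. In model M it therefore lies in $\cT$. In model G, use instead
\[
y_3=y_2-\pi^{-1}\xi(\zeta-1)E[y_2V^\delta\mid\GG_0].
\]
This variable is bounded and still satisfies (i). It satisfies (ii) because $E[\xi(\zeta-1)V^\delta\mid\GG_0]=\pi$. As $y_1\to y$ and $\varphi\to\varphi_y$, both corrections tend to zero in $L^2$; for the second we use $E[(V^\delta)^2\mid\GG_0]\le C$. The claim follows.

\medskip\noindent\textbf{Step 3: an exact submodel.}
Fix a bounded $y\in\cT$. Put $\theta_t=\theta_0+tv$ and $U_i(t)=\log\{h_i^\delta(\theta_t)/h_i^\delta(\theta_0)\}$. Under $P_t$, the days $i\le0$ keep their law. For $i\ge1$, draw $(Z_i,L_i,\xi_i,\zeta_i)$ from its original conditional law given the past, multiplied by $1+ty_i$. Then add $U_i(t)$ to $L_i$. For small $|t|$, the resulting law is equivalent to the original one on each $\GG_n$, so almost sure identities are preserved.

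The observed path $Z_i^\delta$ equals $h_i^\delta(\theta_t)$ times the path $\Psi_i^\delta$ drawn before the shift. By (i), the endpoint of the latter has the centered density $(1+t\varphi_y)f^\delta$, whatever the past. By (ii), its $V_i^\delta$ has conditional mean one. In model M, (iii) shows that it is a martingale. So the model holds exactly under $P_t$, with parameter $\theta_t$. The derivative of $\theta_\tau(t)$ at zero is
\[
\dot\theta_\tau=q^\delta v+r_y\theta_0,\qquad r_y=E[y\chi^\delta].
\]

Let $p$ be the density of $L$, and put $\ell(L)=-p'(L)/p(L)=(L+\delta^2)/\delta^2$. Displaying only the argument $L_i$ of $y_i$, the likelihood ratio of day $i$ is
\[
\mathcal L_i(t)=\{1+ty_i(L_i-U_i)\}\,p(L_i-U_i)/p(L_i).
\]
We have $U_i(t)/t\to d_i^{\delta\top}v$ and $|U_i(t)/t|\le CH_i^\delta\in L^2$. The Gaussian location family is differentiable in quadratic mean, and translation of $y_i\sqrt p$ is continuous in $L^2$. Dominated convergence then gives
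\[
E\big[\{2(\mathcal L_i(t)^{1/2}-1)-ts_{y,i}\}^2\big]=o(t^2),\qquad s_y=y+\ell(L)d^{\delta\top}v .
\]
The variable $w_i=2(\mathcal L_i^{1/2}-1)$ satisfies $E[w_i\mid\GG_{i-1}]=-E[w_i^2\mid\GG_{i-1}]/4$. Take $t=c_n/\sqrt n$ with $c_n\to c$. Then $\sum_iE(w_i-ts_{y,i})^2\to0$ and $\max_i|w_i|=o_p(1)$. Expanding the logarithm and applying the ergodic theorem, we obtain
\[
\sum_{i=1}^n\log\mathcal L_i(t)=\frac c{\sqrt n}\sum_{i=1}^ns_{y,i}-\frac{c^2}2Es_y^2+o_p(1).
\]
By the martingale central limit theorem, the family is locally asymptotically normal with information $Es_y^2$.

In such a family, the H\'ajek--Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the local minimax risk under any bowl-shaped loss from below by the risk of a centered normal variable. Its variance is the squared derivative of the parameter divided by the information. For all $\GG_n$-measurable estimators, therefore,
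\begin{equation}\label{lam}
\mathcal R(T)\ge\{b^\top(q^\delta v+r_y\theta_0)\}^2/Es_y^2 .
\end{equation}

\medskip\noindent\textbf{Step 4: the least favorable tilt.}
Put $s^\delta=s+\kappa(d^\delta-d)^\top v$, where $\kappa=\kappa^*$ under Assumption \ref{a3}(a). If $I^*=\infty$ in that case, the proof of Theorem \ref{t5}, which does not use the present theorem, shows that $v$ is a multiple of $\theta^\circ$. Then $(d^\delta-d)^\top v=0$ by \eqref{ident}, and we put $s^\delta=s$.

In all cases $s^\delta\to s$ in $L^2$. By \eqref{kappa}, $s^\delta$ satisfies \eqref{tangent} with $d^\delta$ and $\GG_0$ in place of $d$ and $\FF_0$. Define
\[
y^\delta=(1-\xi)\{s^\delta-\ell(L)d^{\delta\top}v\}.
\]
Gaussian integration by parts gives
\[
E[\ell(L)e^{\ii t\epsilon^\delta}]=E[\ii t\epsilon^\delta e^{\ii t\epsilon^\delta}],\qquad E[\ell(L)e^{2L}]=2,\qquad E[\ell(L)\chi^\delta]=q^\delta .
\]
Apply \eqref{tangent} at frequency $te^L$ and average over $L$. By the first identity, the terms in $d^{\delta\top}v$ cancel, so $E[y^\delta e^{\ii t\epsilon^\delta}\mid\GG_0]$ is nonrandom. Also $Ey^\delta=E[y^\delta\epsilon^\delta]=0$, so (i) holds. The second identity gives (ii). Condition (iii) holds because $s$ and $\kappa$ are orthogonal to $\HH$, the adjoined variables are independent of $(Z_i)$, and $L$, $\xi$ and $d^\delta$ are known at $u=0$. Thus $y^\delta\in\cT$.

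At $y=y^\delta$, as $\delta\to0$,
\begin{gather*}
r_y=(1-\pi)\{E[s^\delta\chi^\delta]-q^\delta E[d^{\delta\top}v]\}\to r,\\
Es_y^2=(1-\pi)E(s^\delta)^2+\pi\delta^{-2}E(d^{\delta\top}v)^2\to\sigma^2 .
\end{gather*}
The right side of \eqref{lam} therefore tends to $\sigma^2$. Choose $\delta$ small and then, by Step 2, a bounded $y\in\cT$ close to $y^\delta$. This proves (a) and (b).

\medskip\noindent\textbf{Step 5: attainment.}
Conditions (i)--(iii) give $E[M^\delta y]=0$. Integration by parts, together with the martingale property for the fourth block, then gives $E[M^\delta s_y]=J^\delta v$. Also $E[\chi^\delta s_y]=r_y+q^\delta E[d^{\delta\top}v]$. Hence $E[\psi_K^\delta s_y]=\dot\theta_\tau$. By Theorem \ref{t2} under $P_0$ and Le Cam's third lemma,
\[
\sqrt n\{\hat\theta_\tau-\theta_\tau(t_n)\}\overset d\to N(0,\Sigma_K^\delta)\qquad\text{under }P_{t_n},\text{ whenever }t_n=O(n^{-1/2}).
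\]
So $\mathcal R(b^\top\hat\theta_\tau)=b^\top\Sigma_K^\delta b$. Choose $K$ large before choosing $\delta$. Then Lemma \ref{l1} and \eqref{cont} give (c).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t5}}

By independence, $s\in L_0^2$ is orthogonal to $\HH$ exactly when, for almost every past, it belongs to $\cN$ as a function of $\Psi$. By \eqref{ident}, every $s_0\in\cN$ lies in $\cS$, with $v(s_0)=E[s_0V]\theta^\circ/2$. Since $\chi-\Pi_0\chi\in\HH$, it follows that $\Pi\chi=\Pi_0\chi$.

If $I^*<\infty$, then $\kappa^*(d-\bar d)^\top x$ lies in $\cS$ for every $x\in\mathbb R^4$, with $v=x-\theta^\circ\bar d^\top x$. In all cases, therefore,
\[
\eta=\tfrac12\theta^\circ\Pi_0V+D^{-1}(d-\bar d)\kappa^*/I^*\in\cS^4 .
\]

Take $s\in\cS$ with $v(s)=v$. Put $s_0=E[s\mid\Psi]$ and $s_1=s-s_0$. By \eqref{tangent}, $E[s_0V]=2\bar d^\top v$. For almost every past, $s_1$ is an element of $\cN$ that solves \eqref{kappa} with the right sides multiplied by $(d-\bar d)^\top v$.

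If $I^*=\infty$, this multiplier must vanish. Then $Dv=\bar d\,\bar d^\top v$, so $v=\theta^\circ\bar d^\top v=E[\eta s]$. If $I^*<\infty$, minimality makes $\kappa^*$ orthogonal to all solutions in $\cN$ of the homogeneous equations. Hence $E[s_1\kappa^*\mid\FF_0]=I^*(d-\bar d)^\top v$, and
\[
E[\eta s]=\theta^\circ\bar d^\top v+D^{-1}(D-\bar d\,\bar d^\top)v=v .
\]
In both cases $\eta=\eta^*$.

Since $\bar d^\top\theta^\circ=1$ and $\bar d^\top D^{-1}(d-\bar d)=0$, substitution in \eqref{bound} gives \eqref{explicit}. The middle term of \eqref{explicit} affects only the second coordinate, and the last term is uncorrelated with the others. As $E(\Pi_0\chi)^2=R_\tau/f(q)^2$, we obtain \eqref{block}.\hfill$\blacksquare$

\subsection{Proof of Corollary \ref{c1}}

The series in Step 1 of the proof of Theorem \ref{t4}, with $a_i$ in place of $a_i^\delta$, gives a stationary ergodic solution with $h\in L^2$. Assumption \ref{a1}(b) follows from Brownian scaling, since $mRV/IV$ is chi-squared with $m$ degrees of freedom and independent of $IV$. The density $f$ is a bounded, continuous and positive normal mixture. Assumption \ref{a1}(d) holds because $1$, $\sqrt S$ and $\sqrt S|N|$ are linearly independent and $h$ is not constant. Finally, $P(h>\omega_02^k)\ge P(a_1>2)^k$ and $P(a_1>2)>0$. So the tail of $Y^2$ is bounded below by a power, and the tail condition of KOW fails.

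In model M, $S$ is determined by any initial segment of the path. By It\^o's representation theorem, $\cN$ consists of the functions of $(S,N)$ orthogonal to $1$ and $\sqrt SN$. In particular, $\Pi_0V=V-1$, and the same is true in model G.

In model M, the projection of $\psi^{RG}-\psi^*$ onto $\HH$ is thus $\Gamma_1^{-1}A(\chi-\Pi_0\chi)$. Its covariance is the matrix in the first claim, which now follows from Theorem \ref{t3}.

In either model, \eqref{explicit} gives
\[
\frac{\bar d^\top\psi^*}{\bar d^\top\theta_0}=\Pi_0\chi-\frac{tq}2(V-1),\qquad t=1-\frac1{\bar d^\top\theta_0}\in[0,1].
\]
Let $S\to1$, and put $\epsilon^0=\sqrt{1-w}N+\sqrt wB(1)$. Then $q\to z$ and, in $L^2$,
\[
V-1\to(1-w)\He_2(N),\qquad\chi\to\sum_{k\ge1}\He_{k-1}(z)\He_k(\epsilon^0)/k! .
\]
In the limit, the projection of model G removes the term $k=1$. The projection of model M also replaces $\He_k(\epsilon^0)$ by $E[\He_k(\epsilon^0)\mid N]=(1-w)^{k/2}\He_k(N)$.

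In model M, subtracting $tq(V-1)/2$ multiplies the limiting term $k=2$ by $1-t\in[0,1]$. The upper limit of $\bar d^\top\Sigma_M^*\bar d/(\bar d^\top\theta_0)^2$ is therefore at most $\sum_{k\ge2}(1-w)^k\He_{k-1}(z)^2/k!$. By orthogonality,
\[
\frac{\bar d^\top(\Sigma_G^*-\Sigma_M^*)\bar d}{(\bar d^\top\theta_0)^2}\to\sum_{k\ge2}\{1-(1-w)^k\}\He_{k-1}(z)^2/k! .
\]
These two facts and Theorem \ref{t3} give \eqref{ratio}.\hfill$\blacksquare$

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Back, K. and Brown, D. P. (1993). Implied probabilities in GMM estimators. \emph{Econometrica} 61, 971--975.
\item Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.
\item Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{Journal of Econometrics} 34, 305--334.
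\item Clewlow, L. and Carverhill, A. (1994). On the simulation of contingent claims. \emph{Journal of Derivatives} 2, 66--74.
\item Dimitriadis, T. and Halbleib, R. (2022). Realized quantiles. \emph{Journal of Business \& Economic Statistics} 40, 1346--1361.
\item Donald, S. G., Imbens, G. W. and Newey, W. K. (2003). Empirical likelihood estimation and consistent tests with conditional moment restrictions. \emph{Journal of Econometrics} 117, 55--93.
\item Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. \emph{Journal of Econometrics} 81, 193--221.
\item Engle, R. F. and Manganelli, S. (2004). CAViaR: Conditional autoregressive value at risk by regression quantiles. \emph{Journal of Business \& Economic Statistics} 22, 367--381.
\item F\"ollmer, H. and Sondermann, D. (1986). Hedging of non-redundant contingent claims. In \emph{Contributions to Mathematical Economics}, 205--223. North-Holland.
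\item Francq, C. and Zako\"ian, J.-M. (2015). Risk-parameter estimation in volatility models. \emph{Journal of Econometrics} 184, 158--173.
\item Hansen, P. R., Huang, Z. and Shek, H. H. (2012). Realized GARCH: A joint model for returns and realized measures of volatility. \emph{Journal of Applied Econometrics} 27, 877--906.
\item Kim, D., Oh, M. and Wang, Y. (2021). Conditional quantile analysis for realized GARCH models. arXiv:2108.01967.
\item Lei, C. and Zhu, Q. (2024). On efficient estimation for Value-at-Risk via location-scale time series models. \emph{Statistica Sinica}, preprint SS-2024-0167.
\item M\"uller, U. U., Schick, A. and Wefelmeyer, W. (2006). Efficient prediction for linear and nonlinear autoregressive models. \emph{Annals of Statistics} 34, 2496--2533.
\item Neuberger, A. (2012). Realized skewness. \emph{Review of Financial Studies} 25, 3423--3455.
\item Neuberger, A. and Payne, R. (2021). The skewness of the stock market over long horizons. \emph{Review of Financial Studies} 34, 1572--1616.
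\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Visser, M. P. (2011). GARCH parameter estimation using high-frequency data. \emph{Journal of Financial Econometrics} 9, 162--197.
\item Xiao, Z. and Koenker, R. (2009). Conditional quantile estimation for generalized autoregressive conditional heteroscedasticity models. \emph{Journal of the American Statistical Association} 104, 1696--1712.
\item Yor, M. (1978). Sous-espaces denses dans $L^1$ ou $H^1$ et repr\'esentation des martingales. \emph{S\'eminaire de Probabilit\'es XII}, 265--309. Springer.
\item Zheng, Y., Zhu, Q., Li, G. and Xiao, Z. (2018). Hybrid quantile regression estimation for time series models with conditional heteroscedasticity. \emph{Journal of the Royal Statistical Society B} 80, 975--993.
\item \v Zike\v s, F. and Barun\'ik, J. (2016). Semi-parametric conditional quantile models for financial returns and realized volatility. \emph{Journal of Financial Econometrics} 14, 185--226.
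\end{list}}

\end{document}
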